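# Approximate Enumeration of Skip-Sliding Window Codes with Subexponentially Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Window constraints allow a codeword to deliver energy at a steady pace. A skip-sliding window (SSW) code requires a minimum cost in windows of length $L$ placed $J$ symbols apart. Wu, Tandon, Varshney, and Motani enumerate binary SSW codes with finite state machines whose size, for fixed $J$, can be exponential in $L$. We show that, for every fixed alphabet and cost function and for all $L$, $J$, and cost thresholds, a machine with $\exp(O(L^{1/3}\log^6(n/\varepsilon)))$ states accepts only codewords of length $n$ and misses at most a fraction $\varepsilon$ of them. For integer costs, this gives deterministic approximations of the code size and the noiseless capacity in time subexponential in $L$, when $n$ and $1/\varepsilon$ are polynomial in $L$. The exponent $1/3$ is optimal among bounds on the number of states that hold for all $J$. For binary codes, we also determine the least number of states needed for exact enumeration, and we derive a randomized polynomial-time approximation from a recent theorem on integer flows.

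## I. Introduction

A receiver that is powered by the signal it decodes needs energy in every stretch of the transmission. Subblock-energy constraints [1] impose this requirement on disjoint blocks, and sliding window constraints [2], [3] impose it on every window. Wu, Tandon, Varshney, and Motani [4] introduced skip-sliding window (SSW) codes, which interpolate between the two by checking one window of length $L$ every $J$ symbols.

The central results of [4] are enumeration methods for binary codes with at least $W$ ones in each window. The general finite state machine (FSM) there has $\sum_{i\ge W}\binom Li$ states. When $L=\ell J$, the refined FSM [4, Theorem 5] has at most $\min\{J+1,W+1\}^{\ell-1}$ states, and a refined cluster method has a similar size. These bounds are exponential in $L$ when $J$ is fixed.

For $J=1$, related automata appear in work on capacity [2] and on scan statistics [5]. Nguyen, Cai, and Immink [3] give linear-time encoders for parameters at which at least half of all binary words are codewords. Maher *et al.* [6] express the binary sliding window constraint as a network flow. Recently, randomized approximation schemes were obtained for counting integer flows [7] and common bases of two matroids [8], [9]. As Section VI shows, the flow scheme applies to binary SSW codes. This route does not give a deterministic algorithm or a small machine, and it does not cover general cost functions.

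This paper proves the following results, where $\ell=\lceil L/J\rceil$.

1. For every fixed alphabet and cost function, all but a fraction $\varepsilon$ of the codewords of length $n$ are enumerated by a machine with
$$\exp\!\big(O(\min\{\ell,L^{1/3}\}\log^6(n/\varepsilon))\big)$$
states. This is our main result (Theorem 2), and it needs no divisibility assumption. For integer costs, the machine can be built deterministically in time of the same form.
2. For binary codes, we determine the least number of states of an exact machine for all $L>J$ and $W$ (Theorem 1). It can be exponential in $L$, so the loss of some codewords in Theorem 2 is unavoidable.
3. For a family of binary codes with $J=\Theta(L^{2/3})$, capturing even half of the codewords of length $L^2$ requires $\exp(\Omega(L^{1/3}))$ states (Theorem 3).
4. For binary codes, the size and the capacity have randomized polynomial-time approximations (Theorem 4). This is a short combination of [6] and [7].

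The proof of Theorem 2 draws on several earlier ideas. Cutting a sequence into pieces of length $L$, whose partial sums must stay ordered, goes back to Shepp [10] and Naus [11]. Approximate counting by a machine of small width was used for the knapsack problem in [12]. Our states are transcripts of a two-party protocol in the sense of Yao [13], and we derive expansion from a variance inequality as in Alon and Milman [14]. The new step is to show that, in almost every codeword, adjacent pieces come close to each other so rarely that their order has a certificate of about $L^{1/3}$ bits.

Section II fixes notation, and Section III treats exact enumeration. Section IV proves the main theorem. Section V gives the lower bound, Section VI gives the randomized method, and Section VII concludes.

## II. Skip-Sliding Window Codes and Machines

Fix an alphabet $\mathcal Q$ of size $q$ and a nonconstant cost function $\mathfrak E:\mathcal Q\to\mathbb R$. Constants in $O(\cdot)$ depend only on $q$ and $\mathfrak E$. The interval $I=(u_0,u_1]$ consists of the positions $u_0+1,\dots,u_1$. Its *endpoints* are $u_0$ and $u_1$, its *interior points* are the integers strictly between them, and $\bar I=\{u_0,\dots,u_1\}$.

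**Definition 1** ([4])**.** Let $1\le J\le L$, $n=L+kJ$, and $\mathcal A=\{0,J,\dots,kJ\}$. The *windows* are the intervals $(a,a+L]$ with $a\in\mathcal A$. A word $x\in\mathcal Q^n$ is a *codeword* of the $(L,J,E)_q$-SSW code if each window has total cost at least $E$. In the *binary* $(L,J,W)$ code, the cost is the Hamming weight and $E=W$.

Let $M(n)$ be the number of codewords. The noiseless capacity is $C=\lim_{k\to\infty}n^{-1}\log_2M(n)$.

Let $g$ be the least positive difference between two costs. Define the *deficit* of a symbol and the *budget* of a window by
$$d(s)=\frac{\max\mathfrak E-\mathfrak E(s)}g,\qquad p=\frac{L\max\mathfrak E-E}g .$$
The least deficit is $0$, and distinct deficits differ by at least $1$. Put $\Delta=\max d$. We assume $0\le p\le\Delta L$, since otherwise the code is empty or unconstrained. In the binary case, $p=L-W$.

With $S_u=\sum_{i\le u}d(x_i)$, a word is a codeword exactly when all the *slacks*
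$$G_a=p-S_{a+L}+S_a,\qquad a\in\mathcal A,$$
are nonnegative. A *mark* is a position with positive deficit. Any $L$ consecutive positions are covered by two windows, so in a codeword they contain at most $2p$ marks.

**Definition 2.** A *machine* is a directed graph with layers $0,\dots,n$, one initial state in layer $0$, and a set of final states in layer $n$. Its edges join consecutive layers and carry symbols. It *accepts* the words spelled by paths from the initial state to a final state. Its *width* is the largest size of a layer. It is *unambiguous* if no word has two accepting paths.

Unrolling an FSM gives such a machine. The words accepted by an unambiguous machine can be counted in time polynomial in $n$ and the width. Our lower bounds use only layers at multiples of $J$, so they also apply to FSMs that read $J$ symbols at a time.

The next lemma converts estimates of $M(n)$ into estimates of $C$.

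**Lemma 1.** $\big|n^{-1}\log_2M(n)-C\big|\le(3L/n)\log_2q$.

*Proof.* Apart from at most $n$ final symbols, a long codeword is determined by its subwords of length $n$ that start at multiples of $(k+1)J$. These subwords are codewords, so $(k+1)JC\le\log_2M(n)$.

Conversely, pad codewords of length $n$ with symbols of deficit zero to length $(k+2\ell)J\ge n+L$, and concatenate them. The marks of any window then lie in a single window of a single original codeword. Hence $\log_2M(n)\le(k+2\ell)JC$. Both $(k+1)J$ and $(k+2\ell)J$ are within $3L$ of $n$, and $C\le\log_2q$. ∎

## III. Exact Enumeration Method

In this section the code is binary and $\ell\ge2$. Put $r=L-(\ell-1)J$ and $e_i=r+(i-1)J$ for $1\le i\le\ell$. Consider the states
$$\mathcal B=\{b\in\mathbb Z^\ell:\ 0\le b_1\le r,\ \ 0\le b_{i+1}-b_i\le J,\ \ b_\ell=p\}.$$
Suppose a block of $J$ symbols has $\alpha$ marks among its first $r$ positions and $\beta$ marks in total. We allow it in state $b$ if $\alpha\le b_1$ and $\beta\le b_2$. It then leads to the state with $b_i'=\min\{e_i,b_{i+1}-\beta\}$ for $i<\ell$.

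Let $A$ be the matrix counting the allowed blocks between states. Let $\mathbf u$ be the indicator vector of the state $(\min\{e_i,p\})_i$, and let $\mathbf v(b)=\sum_{\alpha\le b_1}\binom r\alpha$.

**Theorem 1.** For the binary $(L,J,W)$ code with $L>J$, we have $M(L+kJ)=\mathbf u^{\mathrm T}A^{k+\ell-1}\mathbf v$. The number of states is
$$\nu=[z^W]\,(1+z+\dots+z^r)(1+z+\dots+z^J)^{\ell-1}\le\min\{J+1,W+1\}^{\ell-1}.$$
If $k\ge\ell-1$, every machine that accepts exactly the codewords has width at least $\nu$.

*Proof.* Let $\pi_i$ be the number of marks in the last $\ell-i$ blocks read, counting missing blocks as unmarked. The window that began $\ell-i$ blocks ago has $e_i$ positions left. We claim that the current state is $b_i=\min\{e_i,p-\pi_i\}$.

This holds initially. The next block keeps all open windows within budget exactly when $\alpha\le p-\pi_1$ and $\beta\le p-\pi_2$. Since $\alpha\le e_1$ and $\beta\le e_2$, these are the stated conditions. The update follows from $\pi_i'=\pi_{i+1}+\beta$ and $e_{i+1}-\beta\ge e_i$. Both $e_i$ and $p-\pi_i$ are nonnegative with increments in $[0,J]$, so the state remains in $\mathcal B$.

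The vector $\mathbf v$ counts the choices for the last $r$ symbols. The incomplete windows that are also tested lie inside the first or the last window, so they add no constraint. This proves the formula for $M$. Listing the increments of $b$ shows that $|\mathcal B|$ is the coefficient of $z^p$ in the displayed polynomial. That polynomial is palindromic of degree $L$, so $|\mathcal B|=\nu$.

For the lower bound we use a fooling set [15]. Let $P_b$ consist of $\ell-1$ blocks with $b_2-b_1,\dots,b_\ell-b_{\ell-1}$ marks. Let $F_b$, of length $n-(\ell-1)J\ge L$, have $b_i$ marks in its first $e_i$ positions for each $i$, and no later marks. For $i\le\ell$, the $i$th window of $P_bF_{b'}$ has $p-b_i+b_i'$ marks, and later windows have at most $p$. Thus $P_bF_{b'}$ is a codeword exactly when $b'\le b$ coordinatewise. If accepting paths for $P_bF_b$ and $P_{b'}F_{b'}$ meet in layer $(\ell-1)J$, both mixed words are accepted, and so $b=b'$. ∎

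For example, the $(41,20,20)$ code needs $41$ states. Here $J\nmid L$, and the FSM of [4] that applies has more than $10^{12}$ states. On the other hand, $J=2$ and $W=3L/4$ give $\nu\ge\binom{L/2}{L/4}$. A subexponential machine must therefore omit some codewords.

## IV. Approximate Enumeration Method

We return to general alphabets and costs. Fix $0<\varepsilon\le1/2$, and put
$$\Lambda=\ln(8qn/\varepsilon),\qquad t=1+\lfloor p^{1/3}\rfloor,\qquad K=\lceil c_0\Lambda^2\rceil .$$
The constant $c_0$ depends only on $q$ and $\mathfrak E$, and is chosen in Lemma 4.

### A. Certificates

Extend the string of deficits by zeros beyond position $n$. For $0\le j\le\lfloor n/L\rfloor$, call $(jL,(j+1)L]$ the $j$th *lap*. Bisect every lap in the same way, as evenly as possible, until all pieces have length one. The intervals that arise are the *tree intervals*. There are $O(\Lambda)$ depths, and lengths at the same depth differ by at most one.

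For a tree interval $I$, let $S^I$ be the affine function that agrees with $S$ at both endpoints, and put
$$D(I)=\max_{u\in\bar I}|S_u-S^I(u)|.$$
Call $I$ *sparse* if all but at most $5q\Lambda$ of its deficits are equal.

The *summary* of $I$ consists of $D(I)$ and, for each endpoint, the multiset of deficits from the start of the lap to that endpoint. It depends on one lap only, and it determines whether $I$ is sparse. The value $D(I)$ is determined by the multisets of deficits in $I$ and in one prefix of $I$. Hence the summaries come from an explicit list of size $(2L)^{O(1)}$.

For $0\le j<\lfloor n/L\rfloor$, the $j$th *certificate* of a word is the labelled tree produced as follows, starting with $I$ equal to lap $j$. Record the summaries of $I$ and $I+L$, and use the first applicable rule.

- **(a)** Stop if, for every $a\in\mathcal A\cap\bar I$,
$$p-S^{I+L}(a+L)+S^I(a)\ \ge\ D(I)+D(I+L).\tag{1}$$
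- **(b)** If $I$ and $I+L$ are both sparse, record their deficit strings and stop.
- **(c)** Continue with the two halves of $I$.

The procedure ends because intervals of length one are sparse. The root summary gives $S_{(j+1)L}-S_{jL}$, so the recorded data determine which rule applies.

The left side of (1) differs from $G_a$ by at most $D(I)+D(I+L)$. Therefore, for each $a\in\mathcal A\cap\bar I$,
$$G_a\ge2\big(D(I)+D(I+L)\big)\ \Longrightarrow\ (1)\ \Longrightarrow\ G_a\ge0.\tag{2}$$
At a leaf of type (b), the recorded data determine $G_a$ for all $a\in\mathcal A\cap\bar I$. Call a certificate *sound* if these slacks are nonnegative at every such leaf. By (2), a word is a codeword exactly when all its certificates are sound.

**Lemma 2.** For $B\ge1$, some unambiguous machine of width $\exp(O(B\Lambda^2))$ accepts exactly those codewords whose certificates all have at most $B$ nodes. If the costs and $E$ are integers, it can be constructed in time $\exp(O(B\Lambda^2))$.

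*Proof.* A *candidate* is a tree with at most $B$ nodes, labelled by summaries and sparse strings, whose shape obeys (a)–(c) and which is sound according to its labels. There are $\exp(O(\Lambda^2))$ sparse strings of length at most $L$. So there are $\exp(O(B\Lambda^2))$ candidates for each certificate.

On entering lap $j$, the machine keeps its candidate for certificate $j-1$ and guesses one for certificate $j$, whenever these certificates exist. While reading the lap, it verifies every label that refers to that lap. For this it stores the multiset of deficits read in the lap. It checks that no claimed value $D(I)$ is exceeded, and it keeps one bit per node to record whether the value has been attained. Labels involving positions beyond $n$ are checked in deciding which states are final.

If all labels of a candidate are correct, induction from the root shows that it is the certificate of the word. Hence the machine accepts the stated words, each along exactly one path. The bounds on width and time follow by listing the states, since $n\le e^\Lambda$. ∎

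It remains to show that almost every codeword has small certificates. For the rest of this section, $x$ is a uniformly random codeword.

### B. Rearranging Symbols

Let $U_1,\dots,U_s\subseteq(0,n]$ be disjoint intervals contained in an interval $(c,c+L]$. Let $\omega$ consist of the symbols of $x$ outside the $U_i$, together with the multiset of symbols in each $U_i$.

Given $\omega$, the value $S_u$ is fixed unless $u$ is interior to some $U_i$. Each window has at most one such endpoint. Call an arrangement of the symbols in $U_i$ *valid* if every window with an endpoint interior to $U_i$ has nonnegative slack. Then, given $\omega$, the arrangements in the $U_i$ are independent, and each is uniform among the valid ones.

Let $\kappa_i=\kappa_i(\omega)$ be the fraction of all arrangements of $U_i$ that are invalid.

**Lemma 3.** With probability at least $1-e^{-\Lambda}$, we have $\sum_i\kappa_i=O(t\Lambda)$.

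*Proof.* Put $\tau=\lceil3\Delta t\rceil$. Call an arrangement *nearly valid* if its partial sums are within $\tau$ of those of some valid arrangement. We first show that, if $U_i$ has at most $t^2$ marks, then
$$\frac{\#\{\text{nearly valid arrangements}\}}{\#\{\text{valid arrangements}\}}\ \ge\ e^{\kappa_i/2}.\tag{3}$$

Both properties depend only on the deficits. Let $U_i$ have $w$ positions and $m\le t^2$ marks, and label the marks. Choose independent $\xi_j$, uniform in $\{j,\dots,w\}$, for $1\le j\le m$. Let $\sigma$ be the product of transpositions $(1\ \xi_1)\circ\dots\circ(m\ \xi_m)$. Placing mark $j$ at $\sigma(j)$ gives a uniform arrangement of the deficits. Changing one $\xi_j$ to $\xi_j'$ multiplies $\sigma$ by a conjugate of $(j\ \xi_j')(j\ \xi_j)$, so it alters at most three positions.

Let $\mathcal F$ be the set of vectors $\xi$ that give valid arrangements, and let $\mathcal F'$ be its Hamming neighbourhood of radius $t$. Denote their probabilities by $\varphi=1-\kappa_i>0$ and $\varphi'$. Every vector in $\mathcal F'$ gives a nearly valid arrangement.

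The Efron–Stein inequality [16, Theorem 3.1] states that
$$\operatorname{Var}f(\xi)\le\sum_j\mathbb E\big(f(\xi^{(j)})-f(\xi)\big)_+^2,$$
where $\xi^{(j)}$ is $\xi$ with coordinate $j$ resampled independently. Apply it to $f=(1-\operatorname{dist}(\cdot,\mathcal F)/t)_+$. This function is $1$ on $\mathcal F$ and $0$ outside $\mathcal F'$, so its variance is at least $\varphi(1-\varphi')$. Resampling one coordinate raises $f$ by at most $1/t$, and can raise it only if $\xi\in\mathcal F'\setminus\mathcal F$. Thus
$$\varphi(1-\varphi')\le\frac m{t^2}(\varphi'-\varphi)\le\varphi'-\varphi .$$
It follows that $\varphi'/\varphi\ge2/(1+\varphi)=1/(1-\kappa_i/2)$, which proves (3).

Now let $\mathcal R$ be the set of words obtained from any $\omega$ that occurs in the code by choosing nearly valid arrangements in all the $U_i$. In such a word every slack is at least $-\tau$. Moreover, if $G_a<0$, then $[a,a+L]$ contains $c$ or $c+L$.

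At each of these two points, take the $\tau$ nearest marks on each side, or all marks on that side if there are fewer. Overwrite them with a symbol of deficit zero. A violated window then loses at least $\tau$ marks or all its marks, so the result is a codeword. At most $4\tau$ symbols have changed, and hence $|\mathcal R|\le(qn)^{4\tau}M(n)$.

Write $\sum'$ for the sum over those $U_i$ with at most $t^2$ marks. Multiplying (3) over these intervals and averaging over $\omega$ gives
$$\mathbb E\exp\Big(\tfrac12{\sum}'\kappa_i\Big)\le\frac{|\mathcal R|}{M(n)}\le(qn)^{4\tau}.$$
By Markov's inequality, $\sum'\kappa_i\le(8\tau+2)\Lambda$ with probability at least $1-e^{-\Lambda}$. At most $2p/t^2\le2t$ intervals are left out of this sum, and each contributes at most $1$. ∎

### C. Bad Intervals

The *span* of a tree interval $I=(u_0,u_1]$ of length $w$ is
$$U=(u_0-Kw,\ u_1+Kw].$$
The two parts of $U\setminus I$ are its *buffers*. Call $I$ *eligible* if $U\subseteq(0,n]$ and $|U|\le L/2$.

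For an eligible $I$, choose a most frequent deficit in $U$, breaking ties by a fixed rule. Call the other deficit values *minor*. Let $v=v(I)$ be the number of positions of $U$ with minor deficits, and put
$$z(v)=2\sqrt{v\Lambda/K}+2\Lambda .$$

**Definition 3.** An eligible interval $I$ is *bad* if it is rough or tight, in the following sense.

- It is *rough* if the count of some minor deficit in some prefix of $I$ differs by more than $z(v)$ from its mean under a uniform arrangement of $U$.
- It is *tight* if $v\ge K\Lambda$ and some window with an endpoint in $\bar I$ has slack less than $8q\Delta z(v)$.

If $I$ is not rough, then $S$ stays within $q\Delta z(v)$ of an affine function on $\bar I$. Hence
$$D(I)\le2q\Delta z(v).\tag{4}$$
If also $v<K\Lambda$, then $I$ has at most $v/K+qz(v)\le5q\Lambda$ positions with minor deficits, so it is sparse.

**Lemma 4.** Let $c_0$ be sufficiently large. Consider a fixed family of eligible intervals whose spans are disjoint and lie in an interval of length $L$. With probability at least $1-2e^{-\Lambda}$, only $O(t\Lambda)$ of them are bad.

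*Proof.* Use the spans as the intervals $U_i$ of Section IV-B, and fix $\omega$. Consider one interval $I$, with span $U$ and invalid fraction $\kappa$. Let $P$ be the uniform law on all arrangements of the deficits of $U$, valid or not.

Under $P$, the count $X$ of a given deficit in a given set of positions is hypergeometric. If its mean is $\mu$, Bernstein's inequality gives $P(|X-\mu|\ge y)\le2\exp(-y^2/(2\mu+2y/3))$. This bound applies to sampling without replacement by [17, Theorem 4]. In particular,
$$P\big(|X-\mu|>2\sqrt{\mu\Lambda}+2\Lambda\big)\le2e^{-2\Lambda}.\tag{5}$$
The means in the definition of roughness are at most $v/K$. Therefore $P(\text{rough})\le2qn\,e^{-2\Lambda}$.

Suppose next that $v\ge K\Lambda$. Put
$$T=\lceil8q\Delta z(v)\rceil=O\big(\sqrt{v\Lambda/K}\big).$$
Until $c_0$ is chosen, implied constants do not depend on it. Let $\alpha>\beta$ be the two most frequent deficits in $U$. Each occurs at least $v/q$ times.

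Let $X_\alpha,X_\beta$ be their counts in the left buffer, and $Y_\alpha,Y_\beta$ their counts in the right buffer. The counts $X_\alpha$ and $Y_\alpha$ have the same mean, as do $X_\beta$ and $Y_\beta$, and all these means are at least $v/(3q)$. Call an arrangement *balanced* if none of the four counts deviates as in (5). Then each count is its mean times $1+O(\sqrt{\Lambda/v})$. Also, $P(\text{unbalanced})\le8e^{-2\Lambda}$.

Let $\mathcal T$ be the set of balanced arrangements in which some window starting in $\bar I$ has slack less than $T$. Given one of these, change $T$ entries $\alpha$ of the left buffer to $\beta$, and $T$ entries $\beta$ of the right buffer to $\alpha$. This preserves the multiset of deficits and lowers $S$ on $\bar I$ by $T(\alpha-\beta)\ge T$. The other endpoint of the window is not interior to $U$, so the new arrangement is invalid.

There are $\binom{X_\alpha}T\binom{Y_\beta}T$ such moves. Each result is reached by at most $\binom{X_\beta+T}T\binom{Y_\alpha+T}T$ moves. The ratio of these two numbers is at least
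$$\left[\frac{(X_\alpha-T)(Y_\beta-T)}{(Y_\alpha+T)(X_\beta+T)}\right]^T\ge1-O\big(T\sqrt{\Lambda/v}\big)=1-O\big(\Lambda/\sqrt K\big).$$
Choose $c_0$ so that this is at least $1/2$. Double counting then gives $P(\mathcal T)\le2\kappa$. Exchanging the two buffers gives the same bound for windows ending in $\bar I$.

The actual arrangement has law $P$ conditioned on validity. Consequently, for every value of $v$,
$$\Pr(I\text{ bad}\mid\omega)\le\min\left\{1,\ \frac{4\kappa+(2qn+8)e^{-2\Lambda}}{1-\kappa}\right\}\le8\kappa+\frac1n .$$

Given $\omega$, whether an interval is bad depends only on the arrangement in its own span. These events are therefore independent, and their number $Z$ satisfies $\mathbb E(e^Z\mid\omega)\le\exp(16\sum_i\kappa_i+2)$. Thus $Z\le16\sum_i\kappa_i+2+\Lambda$ except with probability at most $e^{-\Lambda}$. Lemma 3 completes the proof. ∎

### D. The Reduced Machine

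**Theorem 2.** Fix an alphabet and a nonconstant real cost function. For all $1\le J\le L$, $0\le p\le\Delta L$, $n=L+kJ$, and $0<\varepsilon\le1/2$, there is an unambiguous machine of width
$$\exp\!\Big(O\big(\min\{\ell,\ 1+p^{1/3}\}\,\log^6(n/\varepsilon)\big)\Big)\tag{6}$$
that accepts only codewords and accepts at least $(1-\varepsilon)M(n)$ of them.

If the costs and $E$ are integers, a deterministic algorithm constructs the machine, and computes $\widehat M$ with $(1-\varepsilon)M(n)\le\widehat M\le M(n)$, in time of the form (6).

*Proof.* Fix a lap and a depth, and let the tree intervals at that depth have length $w$ or $w+1$, with $w\ge1$. Consider only those whose left endpoint is at most $n$.

Only $O(K)$ of these are ineligible. Indeed, if $(2K+1)(w+1)>L/2$, there are only $O(K)$ intervals at this depth. Otherwise an ineligible interval lies within distance $K(w+1)$ of $0$ or $n$.

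Number the intervals from left to right. Those with congruent numbers modulo $4K+1$ have disjoint spans. Divide each residue class of eligible intervals into three groups, so that in each group the left endpoints of the spans lie in a range of length $L/2$. This partitions the eligible intervals into $O(K)$ families to which Lemma 4 applies.

Over all laps and depths there are at most $4n$ tree intervals, and hence at most $4n$ nonempty families. So, with probability at least $1-8ne^{-\Lambda}\ge1-\varepsilon$, every lap has at every depth only
$$O(Kt\Lambda)=O(t\Lambda^3)$$
intervals under consideration that are ineligible or bad. Assume that this event holds.

Suppose that a node $I$ of a certificate is split by rule (c). Then $\bar I$ meets $\mathcal A$, since otherwise rule (a) applies. In particular, the left endpoints of $I$ and $I+L$ are at most $n$. We claim that one of $I$ and $I+L$ is ineligible or bad.

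Suppose not, and let $v=\max\{v(I),v(I+L)\}$. If $v<K\Lambda$, both intervals are sparse, so the node is not split. Now let $v\ge K\Lambda$. A window starting in $\bar I$ ends in $\overline{I+L}$, and the interval attaining $v$ is not tight. Since $z$ is increasing, (4) gives
$$G_a\ge8q\Delta z(v)\ge2\big(D(I)+D(I+L)\big)\qquad\text{for all }a\in\mathcal A\cap\bar I .$$
By (2), rule (a) applies. This contradiction proves the claim.

Each certificate therefore splits $O(t\Lambda^3)$ nodes at each depth. It also splits at most $2(\ell+1)$ nodes at each depth, because $\bar I$ must meet $\mathcal A$. Hence it has at most
$$B=O\big(\min\{\ell,t\}\Lambda^4\big)$$
nodes. Apply Lemma 2 with this $B$, and let $\widehat M$ be the number of accepting paths. ∎

Since $p=O(L)$, the bound (6) is at most $\exp(O(L^{1/3}\log^6(n/\varepsilon)))$ for every $J$.

**Corollary 1.** For fixed integer costs and integer $E$, the capacity $C$ can be computed deterministically to additive error $\varepsilon\le1/2$ in time $\exp\big(O(\min\{\ell,1+p^{1/3}\}\log^6(L/\varepsilon))\big)$.

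*Proof.* Apply Theorem 2 with error $1/2$ and $n=\Theta(L/\varepsilon)$ sufficiently large. By Lemma 1, $n^{-1}\log_2\widehat M$ is within $(3L\log_2q+1)/n$ of $C$. ∎

## V. A Lower Bound on the Number of States

A machine with few states must keep the partial sums of consecutive laps in separate ranges. The full code lets two laps share a range. We turn this difference into a lower bound.

**Theorem 3.** There is an absolute constant $c_1$ with the following property. Consider the binary code with $L=\ell J$, $\ell\ge2$, $4\mid J$, $J\ge c_1\ell^2$, and $W=3L/4$. Let $n=mL$, where $m\ge L$ is even. A machine of width $N$ that accepts only codewords, even an ambiguous one, accepts at most a fraction
$$\big(200\,LN\cdot1.4^{-\ell}\big)^m$$
of them.

*Proof.* Define the *profile* of a word by $h_i=S_{iJ}-iJ/4$ for $0\le i\le m\ell$. The constraints become $h_{i+\ell}\le h_i$. With $f(y)=3^{-y}\binom J{J/4+y}$, the number of words with profile $h$ is
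$$3^{h_{m\ell}}\prod_{i<m\ell}f(h_{i+1}-h_i).\tag{7}$$
From
$$\frac{f(y+1)}{f(y)}=\frac{3J/4-y}{3J/4+3y+3},$$
we get $f(y)\le f(0)$ for all integers $y$, and $f(y)\ge f(0)e^{-O(y^2/J)}$ for integers $|y|\le J/8$. Put $\theta=\ln3$ and $\Gamma=f(0)\ell/(e\theta)$.

*Accepted words.* Cover the accepted words by at most $(N(L+1))^m$ classes. A class specifies the states of an accepting path in layers $L,2L,\dots,(m-1)L$, and the weight of each of the $m$ laps. Within a class, the laps can be chosen independently of one another, and every $h_{j\ell}$ is fixed. Put $R=-h_{m\ell}\ge0$.

For $0\le j<m$ and $0<i<\ell$, let $H_{j,i}$ be the set of values of $h_{j\ell+i}$ in the class. Independence of the laps forces $\min H_{j,i}\ge\max H_{j+1,i}$. Therefore
$$\sum_j(|H_{j,i}|-1)\le\max H_{0,i}-\min H_{m-1,i}\le R+2L .$$
Put $\delta=1+(R+2L)/m$. By the arithmetic–geometric mean inequality, the class has at most $\delta^{m\ell}$ profiles. By (7), its size is at most
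$$f(0)^{m\ell}\,3^{2L+m}\big(\delta^\ell e^{-\theta\delta}\big)^m\le3^{2L+m}\,\Gamma^{m\ell},\tag{8}$$
since $\delta^\ell e^{-\theta\delta}$ is largest at $\delta=\ell/\theta$.

*All codewords.* Put $s=\lceil2\ell/\theta\rceil$. For $0\le j<m/2$ and $0\le i<\ell$, choose integers with
$$-js\ \ge\ h_{2j\ell+i}\ \ge\ h_{(2j+1)\ell+i}\ >\ -(j+1)s,$$
subject to $h_0=0$, and set $h_{m\ell}=-ms/2$. This gives at least $s^{-1}(s^2/2)^{m\ell/2}$ profiles, and all of them satisfy the constraints.

Their increments have absolute value at most $2s$. For large $c_1$, each factor $f(h_{i+1}-h_i)$ in (7) is therefore at least $0.99f(0)$. Since $0.99\sqrt2>1.4$ and $3^{-ms/2}\ge e^{-m\ell}3^{-m/2}$,
$$M(n)\ge s^{-1}3^{-m/2}(1.4\,\Gamma)^{m\ell}.\tag{9}$$

By (8) and (9), the accepted fraction is at most $s\,3^{2L}\big(3^{3/2}(L+1)N\cdot1.4^{-\ell}\big)^m$. The theorem follows from $s\le L\le2^m$ and $3^{2L}\le9^m$. ∎

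Accepting half of these codewords thus requires $N\ge1.4^\ell/(400L)$. For $J=4\lceil c_1\ell^2\rceil$ and $n=L^2$, this is $\exp(\Omega(L^{1/3}))$, while Theorem 2 gives $\exp(O(L^{1/3}\log^6L))$. Hence the exponent $1/3$ in (6) cannot be lowered.

## VI. Randomized Enumeration of Binary Codes

Theorem 3 restricts machines, and it does not restrict other algorithms. We use the following result from the section on network flows in [7]. Given a directed multigraph with finite integer bounds on its arcs and prescribed balances at its vertices, the number of integer flows has a fully polynomial randomized approximation scheme. That is, it can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.

**Theorem 4.** For every binary $(L,J,W)$ code, randomized algorithms with success probability at least $3/4$ estimate $M(n)$ to relative error $\varepsilon$ in time $(n/\varepsilon)^{O(1)}$, and $C$ to additive error $\varepsilon$ in time $(L/\varepsilon)^{O(1)}$.

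*Proof.* We follow the construction given in [6] for $J=1$. Put $y_u=d(x_u)$. Codewords correspond bijectively to integer solutions of
$$\sum_{u=iJ+1}^{iJ+L}y_u+G_{iJ}=p\quad(0\le i\le k),\qquad0\le y_u\le1,\quad0\le G_{iJ}\le p .$$
Each variable occurs in a nonempty run of consecutive equations. Add the equation $0=0$ at both ends, and subtract each equation from the next. In the resulting equivalent system, every variable occurs once with coefficient $+1$ and once with coefficient $-1$.

These are the balance equations of a directed multigraph with $k+2$ vertices and one arc per variable. The cited scheme estimates $M(n)$, and Lemma 1 gives the statement about $C$. ∎

For a general alphabet, $y_u$ ranges over a set such as $\{0,1,3\}$, which arc bounds do not express. Theorem 2 covers such alphabets.

## VII. Conclusion

Exact machines for SSW codes can need exponentially many states in the window length. For every fixed alphabet and cost function, omitting a fraction $\varepsilon$ of the codewords reduces this number to $\exp(O(L^{1/3}\log^6(n/\varepsilon)))$. For integer costs, this yields deterministic approximations of the code size and the capacity.

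The gain is asymptotic, and we have not optimized the constants or the power of the logarithm. The matching lower bound is proved for skip lengths of order $L^{2/3}$. We leave open whether $\exp(\Omega(L^{1/3}))$ states are also necessary for shorter skips.
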